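# How Many Oracle Calls Do Actual Causes Require? Graph-by-Graph Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Reyd, Diaconescu and Dessalles identify Halpern–Pearl (HP) causes by calling an intervention oracle, and use the causal graph to save calls. We ask how far such savings can go when the graph is known, a call reveals only whether the outcome is canceled, and computation between calls is free. Let each variable take $q$ values, and let $\tau$ be the total number of rows in the tables of the structural assignments. For every fixed $q\ge3$ and every graph with no relay (a variable with one parent and at most one child), identifying all causes takes $\Theta(\tau)$ calls. This fails for Boolean models: some $n$-variable graphs need $\Theta(n)$ calls with three values, but only $O(n^{2/3}\log^2n)$ randomized calls with two. Under known uniform noise of level $\varepsilon\le1/4$, a depth-weighted version of $\tau$ gives the cost up to logarithmic factors, for fixed $q\ge3$ and graphs with no single-parent variable. For every fixed $q\ge2$, polynomially many calls suffice exactly when both the in-degree and $\varepsilon$ times the depth are $O(\log n)$. Finally, on an explicit family of graphs, a constant DICE score costs almost as much as exact identification.

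## 1 Introduction

An actual cause is a set of facts responsible for an outcome in one particular situation. When a system is available only as a simulator, its causes must be found by experiment: we force some variables and check whether the outcome still occurs.

Reyd et al. (2026) study this task and measure cost in oracle calls. They propose a beam search (MBS), a decomposition along the causal graph (ISI), and an adaptive sampler for stochastic models (LUCB). In their experiments, ISI saves up to 99% of the calls of MBS. They give no lower bound on the number of calls, so the room for further savings is unknown.

We address this question for an oracle that reports only the outcome, allowing unlimited computation between calls. We make two main contributions.

1. For a fixed non-Boolean domain, we determine the optimal number of calls on **each** graph without relays, up to a constant factor. It is the total size of the mechanism tables, which also suffices to learn the answer to every intervention. We then show that the same statement is false for Boolean domains.
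2. We extend the bounds to the noise model of Reyd et al., and construct graphs on which approximation saves at most a logarithmic factor.

The lower bounds and the Boolean separation are the new part of this work. The general upper bounds adapt the circuit-learning method of Angluin et al. (2009a). Section 4 states the results, and Appendix A proves them.

## 2 Background

### 2.1 Structural Causal Models

Let $G$ be a directed acyclic graph on $n\ge2$ variables, each with a directed path to a target $T$. All variables have domain $D=\{0,\dots,q-1\}$. The context is fixed and the actual values are known, so we rename every actual value to $0$.

**Definition 1 (Model).** A model on $G$ gives each variable $X$ a mechanism $F_X:D^{\mathrm{Pa}(X)}\to D$ with $F_X(0,\dots,0)=0$. Variables without parents are constantly $0$. A mechanism may ignore some of its inputs.

An *intervention* $e$ forces values on some variables other than $T$. The remaining variables are *free*. We set $A(e)=1$ if $T\ne0$ under $e$, and then call $e$ *canceling*. Otherwise $A(e)=0$. The *support* of an assignment is the set of variables to which it gives nonzero values.

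### 2.2 Actual Causation

We use the modified HP definition (Halpern, 2015). In our notation, variables forced to $0$ form the witness.

**Definition 2 (HP-cause).** The causes of a model are the inclusion-minimal supports of its canceling interventions.

### 2.3 The Oracle and Its Cost

A noiseless call on $e$ returns $A(e)$. At noise level $\varepsilon\le1/4$, each free variable independently replaces its prescribed value, with probability $\varepsilon$, by a uniformly chosen other value. The call then reports whether $T\neq0$. Equivalently, each free variable follows its mechanism with probability

$$\lambda=1-\frac{q\,\varepsilon}{q-1}\ \ge\ \frac12,$$

and is otherwise redrawn uniformly from $D$. Noise is independent across calls, and the causes sought are those of the noiseless model. This is the setting of the random corpus of Reyd et al., where the heuristic equals the oracle's output.

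**Definition 3 (Oracle complexity).** $Q_\varepsilon(G,q)$ is the least $s$ for which some randomized algorithm, given $G$, $q$ and $\varepsilon$, makes at most $s$ calls and returns the exact set of causes with probability at least $2/3$ on every model on $G$.

The *level* $h(X)$ is the number of edges on a longest path from $X$ to $T$. The *depth* is $H=\max_Xh(X)$. We put

$$\tau=\sum_{X:\,\mathrm{Pa}(X)\ne\emptyset}q^{|\mathrm{Pa}(X)|},\qquad \tau_\varepsilon=\sum_{X:\,\mathrm{Pa}(X)\ne\emptyset}q^{|\mathrm{Pa}(X)|}\lambda^{-2h(X)}.$$

A *relay* is a variable with exactly one parent and at most one child. Unless $q$ is declared fixed, asymptotic notation hides only absolute constants.

## 3 Related Work

### 3.1 HP-Cause Identification

The known hardness results concern computation on a given model (Halpern, 2015; Aleksandrowicz et al., 2017). Ibrahim and Pretschner (2020) find a smallest cause by integer programming. Woydt et al. (2026) enumerate all causes by propagating constraints backward through the equations, and Strobel et al. (2026) compute causes of neural-network predictions. Computational hardness does not bound the number of calls, since an algorithm may do its hard work offline.

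### 3.2 Learning by Intervention

The oracle above is the *value injection query* of Angluin et al. (2009a). Their Circuit Builder algorithm learns a circuit of unknown wiring from experiments that distinguish the values of a wire. Their test path lemma reduces such experiments to paths. Angluin et al. (2008) treat large alphabets. Angluin et al. (2009b) treat probabilistic gates, and show that test paths fail for general gates on three or more values.

Khanzadeh et al. (2026) certify interventional agreement between models with known parent sets, and give a counting lower bound. Acharya et al. (2018) learn causal networks when all variables are observed. The decay of information by a factor $\lambda^2$ per noisy step is classical (Evans and Schulman, 1999).

Lower bounds for learning a model do not carry over to causes, because many distinguishable models share the same causes. We know of no earlier graph-by-graph lower bound for cause identification.

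## 4 Our Bounds

### 4.1 Deterministic Models

**Theorem 1.** *For every $G$ and $q\ge2$, a deterministic algorithm identifies all causes with at most $(q-1)\tau$ noiseless calls. If $q\ge3$ and $G$ has $r$ relays, then*

$$Q_0(G,q)=\Omega\!\left(\frac{\tau-qr}{q}\right).$$

*In particular, for fixed $q\ge3$, every graph without relays has $Q_0(G,q)=\Theta(\tau)$.*

Some correction for relays is necessary. On a directed path, the causes are the singletons of a final segment, so binary search finds them in $O(q\log n)$ calls.

**Intuition.** We route every variable to one of its children, which gives a tree directed toward $T$. A base model computes a conjunction along this tree. We then hide a *needle*, which is one altered table row that creates a new cause. A third value marks the signal coming from a tested row. This mark prevents a call from testing two needles at once.

> **Illustration.** Let $q=3$. Let $T$ have parents $Y,Z$, each with two parents of its own. In the base model, $T=1$ if $Y=Z=1$, and $T=0$ otherwise. Each of $Y,Z$ maps $(0,0)$ to $0$, maps $(1,1)$ to $1$, and maps all other rows to $2$. Changing $F_Y(1,0)$ to $1$ creates a cause consisting of $Z$ and the first parent of $Y$. Testing this row requires $Z=1$ in the base model, whereas testing a needle at $Z$ requires $Z=2$.

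The difficulty is to choose the tree in an arbitrary graph. Consider a complete acyclic graph. Routing every variable to its earliest child gives a path, so every singleton is already a cause and no row creates a new one. Routing to the latest child gives a star. The conjunction at $T$ then constrains all parents of every other variable, which hides most of their rows. Lemma 5 gives a rule that avoids both obstacles at all variables with at least two parents.

**Comparison with ISI.** Take a complete binary tree with $m$ leaves whose mechanisms return the maximum of their inputs. Exact ISI, as specified in Algorithm 2 of Reyd et al., reaches a subproblem containing all leaves, whose exhaustive search costs $q^m$ calls. Here $\tau=q^2(m-1)$. On their Boolean SMK graph with ten attackers, Theorem 1 guarantees exact identification within $\tau=8310$ calls, whatever the mechanisms. They report about $6\times10^4$ calls for ISI.

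### 4.2 Boolean Models

The assumption $q\ge3$ cannot be removed from the lower bound.

**Theorem 2.** *There are arbitrarily large graphs, with all in-degrees equal to $0$ or $2$, such that*

$$Q_0(G,3)=\Theta(n)\qquad\text{and}\qquad Q_0(G,2)=O(n^{2/3}\log^2n).$$

### 4.3 Stochastic Models

**Theorem 3.** *Let $0<\varepsilon\le1/4$. For every $G$ and $q\ge2$,*

$$\Omega\!\left(\frac{\tau_\varepsilon}{qH}\right)\le Q_\varepsilon(G,q)\le O(q\,\tau_\varepsilon\log\tau).$$

*If $q\ge3$ and no variable has exactly one parent, then also*

$$Q_\varepsilon(G,q)=\Omega\!\left(\frac{\tau_\varepsilon}{q^2\log\tau_\varepsilon}\right).$$

Let $k$ be the largest in-degree. We have $\max(q^k,\lambda^{-2(H-1)})\le\tau_\varepsilon\le nq^k\lambda^{-2H}$ and $\log(1/\lambda)=\Theta(\varepsilon)$. Hence, for fixed $q$, **a family of graphs and noise levels admits polynomially many calls if and only if $k=O(\log n)$ and $\varepsilon H=O(\log n)$.** This limit applies to every sampling rule for this oracle, including LUCB.

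### 4.4 Approximate Identification

Reyd et al. score an output family $\mathcal O$ against the true family $\mathcal C$ by $\mathrm{DICE}=2|\mathcal O\cap\mathcal C|/(|\mathcal O|+|\mathcal C|)$.

**Theorem 4.** *Let $q,k\ge2$, $1\le t\le2^{k/4}$ and $0\le\varepsilon\le1/4$. There is a graph with $2k+t+1$ variables, largest in-degree $k$ and depth $t+2$, and a distribution on its models, for which every algorithm making at most $s$ calls satisfies*

$$\mathbb E[\mathrm{DICE}]\le28\sqrt{qs/\tau_\varepsilon}+2^{1-k/4}+4(1-1/q)^k.$$

On these graphs, for fixed $q$ and growing $k$, a budget of $o(\tau_\varepsilon)$ calls gives a vanishing score. A budget of $O(\tau_\varepsilon\log\tau)$ suffices for exact identification.

## 5 Discussion

### 5.1 Limitations of the Bounds

Our upper bounds count calls. The algorithms may take exponential time, so they do not replace MBS or ISI when calls are cheap. Our lower bounds are worst-case over the models on a graph, including models that ignore some edges.

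The lower bounds also assume that only the outcome is revealed. They do not cover heuristics that read internal variables, such as the one used on SMK. Some such restriction is needed. With the whole state visible, we can leave each variable free with probability $1/(k+1)$ and force the others uniformly, in the manner of Acharya et al. (2018). Each row is then observed with probability $\Omega(1/(kq^k))$, and majority votes recover all tables in $O(kq^k\log\tau)$ calls.

### 5.2 Future Work

By Theorem 2, a parameter other than $\tau$ must govern Boolean models, and we have not identified it. The exact contribution of relays and the logarithmic factors in Theorem 3 also remain open.

## 6 Conclusion

On a fixed non-Boolean domain and a known graph without relays, finding the actual causes from outcomes alone costs as many calls, up to a constant, as learning the answer to every intervention. No decomposition of the search can do better in the worst case. Boolean domains sometimes allow a polynomial saving, while noise adds a cost exponential in $\varepsilon H$.

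## Appendix A. Proofs of Theorems

We first prove the upper bounds. We then define needles, bound the information that a call gives about them, and show that there are many. The last two subsections treat the explicit examples.

### A.1 Upper Bounds

Let $e$ leave $X\ne T$ free. We say that $e$ *separates* values $a,b$ at $X$ if $A(e,X\leftarrow a)\ne A(e,X\leftarrow b)$. Let $U$ be the set of its free variables other than $X$ and $T$. A separating intervention is *tight* if no extension forcing a nonempty subset of $U$ still separates. Every separating intervention extends to a tight one.

The next lemma is a form of the test path lemma of Angluin et al. (2008, 2009a).

**Lemma 1 (Test paths).** *If $e$ is tight, some directed path starts at $X$ and then visits exactly $U$. Hence $|U|+1\le h(X)$.*

**Proof.** We use induction on $|U|$, the empty case being trivial. Let $Y$ be the first variable of $U$ in topological order, and let $y_a,y_b$ be its values when $X$ is forced to $a,b$. They differ, since otherwise forcing $Y$ would preserve separation. All parents of $Y$ other than $X$ are forced, so $X\in\mathrm{Pa}(Y)$.

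Let $e'$ extend $e$ on a possibly empty subset of $U\setminus\{Y\}$. Then

$$A(e',X\leftarrow a)=A(e',X\leftarrow a,Y\leftarrow y_a),$$
$$A(e',X\leftarrow b)=A(e',X\leftarrow b,Y\leftarrow y_b)=A(e',X\leftarrow a,Y\leftarrow y_b),$$

where the last equality uses tightness. Thus $(e,X\leftarrow a)$ tightly separates $y_a,y_b$ at $Y$, and induction applies. ∎

**Proof of the upper bound in Theorem 1.** Order the variables topologically as $X_1,\dots,X_n=T$. Working backward, we construct mechanisms $\widehat F$ with the following invariant. Once $X_{i+1},\dots,X_n$ are processed, their constructed mechanisms give the true answer to every intervention that forces $X_1,\dots,X_i$.

We always set $\widehat F_X(0)=0$. For each row $p\neq0$ of $T$, we set $\widehat F_T(p)=A(\mathrm{Pa}(T)\leftarrow p)$.

Now take $X=X_i$ and a row $p\ne0$. Call $e$ *admissible* if it forces $X_1,\dots,X_{i-1}$, agrees with $p$, and leaves $X$ free. Call two values *equivalent* if no admissible intervention separates them at $X$. By the invariant, we can decide equivalence and find separating interventions without any call.

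Start with the candidate $a=0$ and consider each other value $b$ in turn. If $b$ is equivalent to $a$, keep $a$. Otherwise call the oracle on an admissible separating $e$. Its answer is $A(e,X\leftarrow F_X(p))$, and we keep the one candidate that predicts it.

Once $F_X(p)$ has been considered, the candidate remains equivalent to it. Taking the final candidate as $\widehat F_X(p)$ therefore preserves the invariant. Each row costs at most $q-1$ calls. At the end we know $A$, which determines the causes. ∎

**Proof of the upper bound in Theorem 3.** We run the same procedure with tight interventions. Let $\mu(c)$ be the mean noisy answer to $e$ if $F_X(p)=c$. Noise on $U$ and $X$ amounts to randomly forcing some of these variables. Noise on $T$ is a fixed randomization of the answer. So $\mu(c)$ is computable from $\widehat F$ and depends only on the equivalence class of $c$.

Any event in which $X$ or $T$ is redrawn contributes equally to $\mu(a)$ and $\mu(b)$. By tightness, so does any event in which part of $U$ is redrawn. Lemma 1 gives

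$$|\mu(a)-\mu(b)|=\lambda^{|U|+2}\ge\lambda^{h(X)+1}.$$

We repeat the call $O(\lambda^{-2h(X)}\log(q\tau))$ times and keep the candidate whose mean is closer to the sample mean. By Hoeffding's inequality, the sampling error is below half the gap except with probability $1/(3q\tau)$. Rows of $T$ have gap $\lambda$ and are treated likewise. A union bound over at most $q\tau$ comparisons finishes the proof, since $q\le\tau$. ∎

### A.2 Routings and Needles

Fix a level $t\ge0$. A variable $X$ is *deep* if $h(X)\ge t$. Theorem 1 uses only $t=0$, where all variables are deep.

**Definition 4 (Routing).** A routing is a set $K$ containing all variables of level at most $t$, together with a child $\mathrm{next}(X)\in K$ for each $X\in K\setminus\{T\}$. This child must have level $h(X)-1$ if $h(X)\le t$, and must be deep if $h(X)>t$. If $K$ contains a variable of level above $t$, we require $q\ge3$.

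We use the following terms for variables of $K$.

- The *route* of $X$ is $X,\mathrm{next}(X),\dots,T$. If $X$ is deep, it meets each level $t,\dots,0$ exactly once.
- The *feeders* of $Y$ are the variables $X$ with $\mathrm{next}(X)=Y$. A *leaf* has no feeder.
- The *subtree* of $Y$ consists of the variables whose routes contain $Y$.
- The set $\mathrm{side}(X)$ consists of the variables off the route of $X$ that feed a variable after $X$ on this route.
- A variable is *on* if its value is $1$, or if its level exceeds $t$ and its value is at least $3$. Otherwise it is *off*. This is its *status*.

The *base model* $M_0$ gives each $Y\in K$ the first value that applies:

$$F_Y=\begin{cases}1&\text{if $Y$ is not a leaf and all its feeders are on,}\\2&\text{if $h(Y)>t$ and some parent of $Y$ is nonzero,}\\0&\text{otherwise.}\end{cases}$$

Mechanisms outside $K$ are fixed arbitrarily. Without noise, an intervention is canceling exactly when $T$ is on.

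**Definition 5 (Needle).** A needle is a pair $\nu=(X,p)$, with $X\in K$ deep and $0\ne p\in D^{\mathrm{Pa}(X)}$, such that:

- (N1) every parent of $X$ in $\mathrm{side}(X)$ is on under $p$;
- (N2) the route of some leaf contains $X$ and avoids the support of $p$.

The model $M_\nu$ is obtained from $M_0$ by setting $F_X(p)=1$.

By (N2), either $X$ is a leaf or $p$ gives the value $0$ to one of its feeders.

**Lemma 2 (Needles change the causes).** *$M_\nu$ and $M_0$ have different sets of causes.*

**Proof.** Force $\mathrm{Pa}(X)$ to $p$ and the rest of $\mathrm{side}(X)$ to $1$. The route of $X$ remains free. By (N1), this intervention cancels in $M_\nu$, so its support contains a cause $C$ of $M_\nu$.

The route given by (N2) avoids both $\mathrm{side}(X)$ and the support of $p$, so it avoids $C$. In $M_0$, under any intervention with support $C$, every variable on this route is off, by induction from the leaf. Hence $C$ is not a cause of $M_0$. ∎

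**Lemma 3 (One needle at a time).** *Fix a noiseless intervention and $R\in K$. At most one needle changes the status of $R$, and the change is from off to on.*

**Proof.** The status of a free non-leaf in $M_0$ is the conjunction of the statuses of its feeders, and a free leaf is off. So a needle $(X,p)$ can change statuses only along the route of $X$, and only from off to on. If it changes $R$, then the following hold in $M_0$:

- the parents of $X$ take the values $p$;
- all variables of the segment from $X$ to $R$ are free and off;
- for each variable after $X$ on this segment, its feeders outside the segment are on.

Suppose that a needle $(X',p')$ also changes $R$. If $X'=X$, then $p'=p$.

Suppose that $X'$ comes after $X$ on the segment. The variables before $X'$ on the segment have level above $t$. The variable $X$ is free and off with $p\ne0$, so it takes the value $2$. By induction, so does every variable of the segment before $X'$. The other feeders of $X'$ are on. Thus $X'$ is not a leaf and none of its feeders is $0$, contradicting (N2). The case where $X$ comes after $X'$ is symmetric.

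Otherwise the two segments merge through distinct feeders of one variable. The feeder on the second segment must be on for the first needle and off for the second, which is impossible. ∎

### A.3 The Information in a Call

Take any set of $N\ge1$ needles and an algorithm making at most $s$ calls. Let $P_0$ and $P_\nu$ be the laws of its random seed and received answers under $M_0$ and $M_\nu$. Let $\bar d$ be the total variation distance between $P_0$ and $P_\nu$, averaged over these needles.

**Lemma 4 (Indistinguishability).** *If $\varepsilon=0$, then $\bar d\le s/N$. For all $0\le\varepsilon\le1/4$,*

$$\bar d\le8\sqrt{qs\lambda^{2t}/N}.$$

**Proof.** Suppose first that $\varepsilon=0$, and fix the seed. By Lemma 3 with $R=T$, at most $s$ needles alter the run on $M_0$. Averaging over seeds gives $\bar d\le s/N$.

A noisy call can be simulated by one noiseless call, by randomly forcing variables and randomizing the answer. So $\bar d\le\min(1,s/N)\le\sqrt{s/N}$ at every noise level. Put $\theta=\lambda^{t-1}$. If $\theta>1/4$, then $\lambda^t>1/8$ and we are done.

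Assume now that $\theta\le1/4$. By the same simulation, it suffices to treat the stronger oracle that is noisy only at levels $1,\dots,t-1$.

Fix an intervention. The deep variables now have deterministic values. Call a variable $R$ of level $t$ *active* if some needle changes its status. By Lemma 3, this needle is unique and $R$ is off in $M_0$. Each needle changes at most one variable of level $t$. Needles that change none do not affect the law of the answer.

For $h(Y)\le t$, let $\pi(Y)$ be the probability that $Y$ is on in $M_0$. Distinct feeders of a variable have independent statuses, since their subtrees are disjoint.

For active $R$, we define $a_R(Y)$ as follows. It is $0$ unless $Y$ lies on the route of $R$ and the segment from $R$ to $Y$ is free. In that case it is the product of $\pi(Z)$ over all $Z$ outside the segment that feed a segment variable after $R$. In particular, $a_R(R)=1$. The route of $R$ contains $t-1$ noisy variables, so its needle increases $\pi(T)$ by exactly $\theta\,a_R(T)$.

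*First estimate.* Let $g(x)=\min(1,2(1-x))$. We claim that

$$\sum_Ra_R(Y)\le g(\pi(Y)).\tag{1}$$

This is clear at level $t$, at leaves and at forced variables. Otherwise, let $x_1,\dots,x_d$ be the values of $\pi$ at the feeders of $Y$. By induction, the left side is at most

$$\Phi=\sum_ig(x_i)\prod_{j\ne i}x_j.$$

The events "only feeder $i$ is off" are disjoint, so $\Phi\le2(1-\prod_jx_j)$.

Also $\Phi\le1$. Indeed, $\Phi$ is piecewise affine in each coordinate, so it has a maximum in $\{0,\frac12,1\}^d$. If a coordinate is $0$, at most one term survives, and it is at most $1$. Otherwise, with $b$ coordinates equal to $\frac12$, we get $\Phi=b\,2^{1-b}\le1$.

Hence $\Phi\le g(\prod_jx_j)$. Noise moves the probability of being on toward $1/q\le\frac12$, which cannot decrease $g$. This proves (1).

*Second estimate.* If $Y$ is on the route of $R$ and the segment from $R$ to $Y$ contains $j$ noisy variables, then

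$$\pi(Y)\ge a_R(Y)\,(1-\lambda^j)/q.\tag{2}$$

This is trivial if $Y=R$ or $a_R(Y)=0$. At a noisy $Y$, induction and $a_R(Y)\le1$ give

$$\pi(Y)\ge\lambda\,a_R(Y)\frac{1-\lambda^{j-1}}q+\frac{1-\lambda}q\ge a_R(Y)\frac{1-\lambda^j}q.$$

The final step to $T$ multiplies both sides by the same factor.

*Conclusion.* Write $\pi=\pi(T)$ and $a_R=a_R(T)$, and discard the terms with $a_R=0$. By (2), $\pi\ge3a_R/(4q)$. By (1), $1-\pi-\theta a_R\ge(1-\pi)/2>0$. We bound the Kullback–Leibler divergence between Bernoulli laws by the $\chi^2$ divergence, and use (1) again:

$$\sum_R\mathrm{KL}(\pi\,\|\,\pi+\theta a_R)\le\sum_R\frac{\theta^2a_R^2}{(\pi+\theta a_R)(1-\pi-\theta a_R)}\le\frac{8q\theta^2}3\cdot\frac{\sum_Ra_R}{1-\pi}\le\frac{16q\theta^2}{3}.$$

Since $\theta\le2\lambda^t$, this is at most $22q\lambda^{2t}$, for every intervention. The chain rule gives $\sum_\nu\mathrm{KL}(P_0\|P_\nu)\le22qs\lambda^{2t}$. Pinsker's and Jensen's inequalities then give $\bar d\le\sqrt{11qs\lambda^{2t}/N}$. ∎

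By Lemma 2, a correct algorithm has $\bar d\ge1/3$. Any routing with $N$ needles therefore yields

$$Q_0(G,q)\ge N/3,\qquad Q_\varepsilon(G,q)\ge\frac{N\lambda^{-2t}}{576\,q}.\tag{3}$$

### A.4 The Routing Lemma

**Lemma 5 (Routing lemma).** *For $q\ge3$ and every $G$ and $t$, some routing gives each deep variable $X$ with at least two parents at least $q^{|\mathrm{Pa}(X)|}/(6\cdot3^6q)$ needles.*

**Proof.** Let $K$ contain all variables, and fix a topological order. Route each variable at levels $1,\dots,t$ to any child one level lower. Each variable above level $t$ has a deep child, and initially *waits* at its earliest one. Process the deep variables $Y$ in order:

- If at least $2q$ variables wait at $Y$, all of them become feeders of $Y$.
- Otherwise, those whose last deep child is $Y$ become its feeders. Each of the others moves on to wait at its next deep child.

This defines a routing with two properties.

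- (R1) For deep $X$, the set $B_X$ of parents routed to a child later than $X$ has fewer than $2q$ members. Indeed, each of them waited at $X$ and was passed on.
- (R2) Each deep $Y$ either has at least $2q$ feeders, or is the last deep child of each of its feeders.

Fix a deep $X$ with at least two parents, and draw a row $p$ uniformly.

*Condition (N1).* Every parent of $X$ in $\mathrm{side}(X)$ belongs to $B_X$. So (N1) follows from the event $E$ that all of $B_X$ is on. Parents of $X$ have level above $t$, so (R1) gives

$$\Pr(E)\ge(1-2/q)^{2q}\ge3^{-6}.$$

*Condition (N2).* Call a variable *open* if it is outside the support of $p$. Parents of $X$ are independently open with probability $1/q$, and all other variables are open. For $Y$ in the subtree of $X$, let $\sigma(Y)$ be the probability that the route of some leaf reaches $Y$ with all variables before $Y$ open.

We show by induction that $\sigma(Y)\ge1/2$ for $Y\ne X$. A leaf has $\sigma(Y)=1$. For a non-leaf we use (R2). If $Y$ is the last deep child of all its feeders, then none of them is a parent of the later variable $X$. They are all open, and the bound is inherited from any one of them. Otherwise $Y$ has at least $2q$ feeders with disjoint subtrees, so

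$$\sigma(Y)\ge1-\left(1-\frac1{2q}\right)^{2q}>\frac12.$$

Using one feeder of $X$, we find that (N2) has probability at least $1/(2q)$. If $X$ is a leaf, (N2) always holds.

*Combining the conditions.* The set $B_X$ is disjoint from the subtree of $X$, so (N2) is independent of $E$. Also $\Pr(p=0\mid E)\le q^{-2}$, this probability being $0$ when $B_X\ne\emptyset$. Hence $(X,p)$ is a needle with probability at least

$$3^{-6}\left(\frac1{2q}-\frac1{q^2}\right)\ge\frac{3^{-6}}{6q}.\qquad∎$$

### A.5 Lower Bounds

**Proof of the lower bound in Theorem 1.** Let $\tau'$ be the contribution to $\tau$ of the variables with at least two parents. Lemma 5 with $t=0$ and (3) give $Q_0=\Omega(\tau'/q)$. It remains to show that $\tau-qr\le2\tau'$.

Let $m$ count the edges entering these variables. Let $u\le n-1$ count the variables with exactly one parent. The $u-r$ of them that are not relays have at least two children, so

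$$u-r\le\sum_{X\ne T}(\mathrm{outdeg}(X)-1)=m+u-(n-1)\le m.$$

Since $qd\le q^d$ for $d\ge2$, we have $qm\le\tau'$. Thus $\tau-qr=\tau'+q(u-r)\le2\tau'$. ∎

**Proof of the lower bounds in Theorem 3.** Variables with parents occupy levels $0,\dots,H-1$. Choose a level $t$ contributing at least $\tau_\varepsilon/H$ to $\tau_\varepsilon$, and take a routing with $K=\{X:h(X)\le t\}$. Each variable of level $t$ is a leaf whose parents lie outside $K$. All its nonzero rows are therefore needles, and (3) gives $Q_\varepsilon=\Omega(\tau_\varepsilon/(qH))$. This routing is valid for $q=2$.

For the second bound, let $W_t$ be the contribution to $\tau$ of the levels $t$ and above. Lemma 5 and (3) give $Q_\varepsilon=\Omega(\lambda^{-2t}W_t/q^2)$ for every $t$. Summation by parts gives

$$\tau_\varepsilon=W_0+(1-\lambda^2)\sum_{t=1}^{H-1}\lambda^{-2t}W_t\le\bigl(1+(1-\lambda^2)(H-1)\bigr)\max_t\lambda^{-2t}W_t.$$

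Finally, $(1-\lambda^2)(H-1)\le\ln\lambda^{-2(H-1)}\le\ln\tau_\varepsilon$. ∎

### A.6 Approximate Identification

**Proof of Theorem 4.** Take the edges $S_i\to Y_i\to X$ for $1\le i\le k$, followed by a path of $t$ edges from $X$ to $T$. Then

$$\tau_\varepsilon\le(q^k+qt+4kq)\lambda^{-2t}\le6q^k\lambda^{-2t}.$$

Use this path as the routing, and let $Y_i$ copy $S_i$. Draw a needle $(X,p)$ uniformly among the rows whose support has size at least $k/2$. There are $N\ge q^k/2$ such rows, so Lemma 4 gives $\bar d\le8\sqrt{12qs/\tau_\varepsilon}\le28\sqrt{qs/\tau_\varepsilon}$.

The causes of $M_{(X,p)}$ are the $t$ singletons on the path and a family $\mathcal D_p$. The members of $\mathcal D_p$ choose one of $S_i,Y_i$ for each $Y_i$ in the support of $p$. Thus $|\mathcal D_p|\ge2^{k/2}$, and different supports give disjoint families. Each support has probability at most $2(1-1/q)^k$.

An empty output scores $0$. A fixed nonempty output $\mathcal O$ has expected score at most

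$$\frac{2t}{2^{k/2}}+\frac{2\,\mathbb E|\mathcal O\cap\mathcal D_p|}{|\mathcal O|}\le2^{1-k/4}+4(1-1/q)^k.$$

The output under $M_0$ is independent of $p$, so it obeys the same bound. Replacing $M_0$ by $M_{(X,p)}$ changes the expected score by at most $\bar d$. ∎

### A.7 The Boolean Separation

Consider a binary tree of Boolean gates. An input is *relevant* if every gate on its path to the root depends on the incoming wire. An irrelevant input never affects the root. A relevant input can be read in one call by suitably forcing the side wires of its path.

Under an intervention that forces all inputs and possibly some gates, an input is *pivotal* if flipping it alone flips the root. The next proof follows the familiar product bound for cliques and independent sets in cographs.

**Lemma 6 (Pivotal groups).** *Any $m$ relevant inputs can be split into at most $2\sqrt m$ groups, each having an intervention under which all its members are pivotal.*

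**Proof.** Mark some relevant inputs. For a subtree containing $d\ge1$ of them, let $s_b$ be the largest number that are simultaneously pivotal for its root while that root has value $b$. We claim that $s_0s_1\ge d$. A single input has $s_0=s_1=1$.

If only one side of a gate contains marked inputs, force the other side so that the gate copies or negates the first. The bound is inherited.

If both sides contain marked inputs, the gate depends on both. Such a gate is a conjunction or a parity up to negations, so it has a row at which both wires are pivotal. Relabel values so that this row is $(1,1)$ with output $1$. With primes denoting the two sides, $s_1\ge s_1'+s_1''$. Forcing one side to $1$ gives $s_0\ge\max(s_0',s_0'')$. Hence $s_0s_1\ge s_0's_1'+s_0''s_1''$, which proves the claim.

From $d$ remaining inputs we can thus remove a group of size at least $\sqrt d$. Each removal lowers $\sqrt d$ by at least $1/2$. ∎

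**Proof of Theorem 2.** Let $m=\ell^2$ with $\ell\ge2$. Take a parentless variable $Z$ and $m$ chains $X_{j,0},\dots,X_{j,\ell}$. The variable $X_{j,0}$ has no parent, and $\mathrm{Pa}(X_{j,i})=\{X_{j,i-1},Z\}$ for $i\ge1$. The *ends* $X_{j,\ell}$ are the inputs of a binary tree with root $T$. Then $n=\Theta(\ell^3)$, and Theorem 1 gives $Q_0(G,3)=\Theta(n)$. For $q=2$ we proceed in three steps.

*Step 1: learn the tree.* Put the gates of the tree last in the topological order, and run the procedure of A.1 on them alone. This takes $O(m)$ calls. Replacing the tree by the learned one changes no answer, so we may treat it as known. Discard the chains with irrelevant ends, and group the others by Lemma 6.

*Step 2: locate thresholds.* Let $f^z_{j,i}$ map the forced value of $X_{j,i}$ to the value of its end, when $Z=z$ and the later chain variables are free. If this map is constant, all earlier maps of the chain are the same constant. So there is a threshold $b^z_j\le\ell$ such that the maps are bijections exactly for $i\ge b^z_j$. Binary search finds all thresholds and constants in $O(m\log\ell)$ calls.

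Call chain $j$ *cheap at $z$* if $f^z_{j,i}(0)=1$ for some $i$. Consider interventions with support inside a set $C$ and with $Z=z$. Only the last forced variable of a chain affects its end. Forcing none is the same as forcing $X_{j,0}$ to $0$.

The end can always be held at $0$. If the chain is cheap, the end can also be made $1$. If it is not cheap, its maps are constantly $0$ before the threshold and the identity from there on. The end can then be made $1$ exactly when $C$ contains some $X_{j,i}$ with $i\ge b_j^z$.

Thus the tree, the thresholds and the cheap chains determine the causes. No chain is cheap at $z=0$, because the actual values are $0$. The constants are known, so it remains to find the chains for which some $f^1_{j,i}$ is the negation.

*Step 3: find the negations.* Fix a group, its intervention $e$, and a position $i$. Let $J$ contain the chains of the group with $b_j^1\le i$ in which no negation has yet been found. To test $S\subseteq J$, modify $e$ as follows. Force $Z$ to $1$. For each $j\in S$, release the end and force $X_{j,i}$ to the value that $e$ gave to that end.

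If $S$ contains no negation at position $i$, the answer is the known value $A(e)$. If it contains exactly one, the answer differs.

We isolate a negation by standard random subsampling. A *round* tests $O(\log n)$ independent random subsets at each density $2^{-a}$, for $0\le a\le\lceil\log_2m\rceil$. If $J$ contains $d\ge1$ negations, some density lies in $(1/(2d),1/d]$. A subset of that density contains exactly one negation with probability at least $1/6$. So the round finds a differing answer with probability at least $1-n^{-3}$.

Given a set with a differing answer, binary search over its prefixes finds a chain whose addition changes the answer. This chain has a negation. We record it, remove it from $J$, and start another round. When a round finds nothing, we move to the next pair of group and position.

There are at most $m$ successful rounds and $2\sqrt m(\ell+1)$ unsuccessful ones, each costing $O(\log^2n)$ calls. The total is $O(\ell^2\log^2n)=O(n^{2/3}\log^2n)$. By a union bound, the error probability is below $1/3$. ∎
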